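\documentclass{article}
\usepackage{lmodern}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\inputalph}{\mathcal{A}}
\newcommand{\outputalph}{\mathcal{O}}
\newcommand{\ew}{\varnothing}

\title{A Short Proof of the Stability of Minimal Linear Transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cifuentes proved that if an interface is $\varepsilon$-close to a finite-rank interface $\I$, with $\varepsilon$ small, then its canonical linear transducer reduces to that of $\I$ with error $2\Gamma_\I\varepsilon$. We give a simpler proof, with the same map, norms and constant. The map is the restriction of a projection that does not depend on the perturbed interface, and the norm of a fixed operator on a Hankel row space is a Lipschitz function of the interface. Boundedness, approximate commutation and surjectivity are three instances of this one inequality. The argument works for all $\varepsilon<1/\Gamma_\I$, and an example shows that the factor $2$ cannot be lowered for this map.
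\end{abstract}

\section{Introduction}

Models trained on similar data often develop similar internal representations. One way to study this phenomenon is to treat a world model as a \textit{transducer}, a machine that answers actions with random outputs, and to ask how much of its structure is forced by its observable behaviour, or \textit{interface}. For linear transducers and a fixed interface, every implementation maps onto one minimal implementation, built from the Hankel matrix \cite{rosas,schutzenberger}.

Two learned models will rarely have exactly the same interface. To handle this, Cifuentes \cite{cifuentes} introduced approximate reductions. The main theorem of that paper \cite[Theorem 3]{cifuentes} says that the minimal linear implementation of a finite-rank interface receives an $O(\varepsilon)$-reduction from the minimal implementation of every $\varepsilon$-close interface, once $\varepsilon$ is small enough.

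The original proof, which is the only one we know of, checks the requirements of a reduction by separate arguments. A lemma estimates the image of each Hankel row. Two arguments with decompositions into rows then give approximate commutation and boundedness. For surjectivity, a minor of the perturbed Hankel matrix is introduced and shown to be invertible, by comparing a Frobenius norm with a least singular value. We show that a single inequality can replace all of these steps.

\paragraph{Our Contributions.}
\begin{enumerate}
    \item We place all canonical transducers inside one space of bounded functions, where they share their transitions and their readout. The norm of a fixed operator, restricted to the state space of an interface, is then Lipschitz in the interface (Lemma~\ref{lem:lipschitz}).

    \item We obtain the full theorem by applying this inequality to three operators whose norms at the unperturbed interface are plainly $1$, $0$ and $1$ (Theorem~\ref{thm:main}). The row approximation lemma, the perturbed minor and the singular value estimate are no longer needed. The resulting range of $\varepsilon$ contains the one in the original proof.

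    \item Separately from the proof, we show that the factor $2$ in the theorem is optimal (Example~\ref{ex:sharp}).
\end{enumerate}

Section~\ref{sec:transducers} sets up linear transducers. Section~\ref{sec:approx} recalls approximate reductions and states the inequality. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conclusion} concludes. The two proofs are in the Appendix and use only elementary linear algebra.

\paragraph{Related work.} The theorem, the definitions and the reduction map come from \cite{cifuentes}. So do two ingredients of our proof: pairing Hankel rows that have the same prefix, and bounding coefficients by $\Gamma_\I$. Realizing a formal series on the span of its shifts is classical \cite{fliess,schutzenberger}. Perturbed Hankel matrices also appear in the spectral learning of weighted automata; see \cite[Section 6]{balle} for bounds in a bisimulation metric.

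The analytic ideas we use are standard. The dual of an atomic norm is a supremum over the atoms \cite{bonsall,chandrasekaran}, and Lemma~\ref{lem:lipschitz} is an operator version of the fact that nearby sets have nearby support functions. Estimating an operator near a subspace on which it vanishes is the device behind Lebesgue's lemma and the Bramble--Hilbert lemma \cite{bramble}. Our surjectivity step is the usual argument with an annihilating functional. The threshold $1/\Gamma_\I$ that it yields equals the radius of nonsingularity of the chosen minor, in the sense of Poljak and Rohn \cite{poljak}. None of these results is assumed below.

\section{Linear transducers}\label{sec:transducers}

Fix countable sets $\inputalph$ of actions and $\outputalph$ of outputs. Put $\Sigma=\inputalph\times\outputalph$ and write $\ew$ for the empty word. An \textbf{interface} $\I$ assigns to each $\mathbf a\in\inputalph^n$ a distribution $D_\I(\mathbf a)$ on $\outputalph^n$, consistently under taking prefixes. Its series $F_\I:\Sigma^*\to[0,1]$ is
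\[
    F_\I\bigl((a_1,o_1)\cdots(a_n,o_n)\bigr)=D_\I(a_1\cdots a_n)(o_1\cdots o_n),
    \qquad F_\I(\ew)=1.
\]

\begin{definition}
A \textbf{linear transducer} $G=(V,\xi,\lambda,\{M_\sigma\}_{\sigma\in\Sigma})$ consists of a real vector space, an initial vector, a linear readout functional and linear transition maps $V\to V$. It implements $\I$ if $F_\I(\sigma_1\cdots\sigma_n)=\lambda M_{\sigma_n}\cdots M_{\sigma_1}\xi$ for all words. It is \textbf{contractive} if $V$ is normed and $\xi$, $\lambda$ and all the $M_\sigma$ have norm at most $1$.
\end{definition}

Let $X$ be the space of bounded functions $\Sigma^*\to\mathbb R$ with the supremum norm. Define shifts and a readout on $X$ by
\[
    (S_wf)(v)=f(wv),\qquad \lambda f=f(\ew).
\]
These maps have norm at most $1$, and $S_\sigma S_w=S_{w\sigma}$. The functions $S_wF_\I$ are the \textit{rows} of the Hankel matrix $(F_\I(wv))_{w,v}$. Their span is denoted by $V_\I\subseteq X$, and its dimension is the \textbf{rank} of $\I$.

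\begin{definition}
The \textbf{canonical transducer} of $\I$ is $G_\I^{\mathrm{at}}=(V_\I,F_\I,\lambda,\{S_\sigma\}_{\sigma\in\Sigma})$, where the maps are restricted to $V_\I$ and this space carries the \textbf{atomic norm}
\[
    \|r\|_\I=\inf\Bigl\{\sum_{i=1}^m|\alpha_i| \;:\; r=\sum_{i=1}^m\alpha_iS_{w_i}F_\I\Bigr\}.
\]
\end{definition}

This is the minimal implementation of $\I$ used in \cite{cifuentes}, and it is contractive. Indeed, rows take values in $[0,1]$, so $|\lambda r|\le\|r\|_\infty\le\|r\|_\I$; in particular the seminorm $\|\cdot\|_\I$ is a norm. Moreover, $\|F_\I\|_\I\le1$ because $F_\I$ is a row, and $\|S_\sigma r\|_\I\le\|r\|_\I$ because $S_\sigma$ sends rows to rows.

\section{Approximate reductions and the space of interfaces}\label{sec:approx}

\begin{definition}[\cite{cifuentes}]
Let $G=(V,\xi,\lambda,\{M_\sigma\})$ and $G'=(V',\xi',\lambda',\{M'_\sigma\})$ be contractive. A \textbf{$\delta$-linear reduction} from $G$ to $G'$ is a bounded surjective linear map $L:V\to V'$ such that, for all $\sigma\in\Sigma$,
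\begin{equation}\label{eq:reduction}
    \|L\xi-\xi'\|\le\delta,\qquad
    \|LM_\sigma-M'_\sigma L\|\le\delta,\qquad
    \|\lambda'L-\lambda\|\le\delta.
\end{equation}
\end{definition}

Interfaces are compared through $d_\infty(\I,\J)=\sup_{\mathbf a\in\inputalph^*}\|D_\I(\mathbf a)-D_\J(\mathbf a)\|_{\mathrm{TV}}$. Total variation is the largest difference between the probabilities of an event, so
\begin{equation}\label{eq:series}
    \|F_\I-F_\J\|_\infty\le d_\infty(\I,\J).
\end{equation}

Let $T$ be a bounded linear map from $X$ to a normed space, with operator norm $\|T\|$. We measure its size on the state space of $\I$ by
\[
    N_\I(T)=\sup\{\|Tr\| : r\in V_\I,\ \|r\|_\I\le1\}.
\]
The space $V_\I$ can change abruptly under a small perturbation of $\I$; even its dimension can jump. The number $N_\I(T)$ cannot.

\begin{lemma}\label{lem:lipschitz}
For every such $T$ and all interfaces $\I$ and $\J$,
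\[
    |N_\I(T)-N_\J(T)|\le\|T\|\,d_\infty(\I,\J).
\]
\end{lemma}

\section{Reductions between implementations of nearby interfaces}\label{sec:main}

\subsection{Existence of the reduction}

Let $\I$ have finite rank $d$. The Hankel column indexed by $\ew$ is nonzero, so it belongs to a set of $d$ independent columns. Hence there are words $p_1,\dots,p_d$ and $q_1=\ew,q_2,\dots,q_d$ for which $C=(F_\I(p_iq_j))_{i,j=1}^d$ is invertible. Fix any such choice and put $\Gamma_\I=\|C^{-1}\|_{\infty\to1}$. Define $P:X\to V_\I$ by
\begin{equation}\label{eq:projection}
    Pf=\sum_{i=1}^d c_i\,S_{p_i}F_\I,
    \qquad\text{where }c=\bigl(f(q_1),\dots,f(q_d)\bigr)C^{-1}.
\end{equation}
The map called $\Pi_{\J\to\I}$ in \cite{cifuentes} is exactly the restriction of $P$ to $V_\J$.

\begin{theorem}\label{thm:main}
Let $\I$ be a finite-rank interface and let $\J$ be an interface of any rank, finite or infinite, with
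\[
    d_\infty(\I,\J)\le\varepsilon<1/\Gamma_\I.
\]
Then the restriction of $P$ to $V_\J$ is a $2\Gamma_\I\varepsilon$-linear reduction from $G_\J^{\mathrm{at}}$ to $G_\I^{\mathrm{at}}$.
\end{theorem}

This is \cite[Theorem 3]{cifuentes} with $\overline\varepsilon(\I)=1/\Gamma_\I$. The original proof takes $\overline\varepsilon(\I)<\sigma_{\min}(C)/d$, where $\sigma_{\min}$ is the least singular value. That range is contained in ours, since $\Gamma_\I\le d\,\|C^{-1}\|_{2\to2}=d/\sigma_{\min}(C)$. In the terminology of \cite[Corollary 1]{cifuentes}, the theorem says that $G_\I^{\mathrm{at}}$ is a $2\Gamma_\I\varepsilon$-minimum among the canonical transducers of the interfaces within distance $\varepsilon$ of $\I$.

The idea is that there is nothing to prove when $\J=\I$, because $P$ is the identity on $V_\I$. Lemma~\ref{lem:lipschitz} carries this trivial case over to $\J$. Applied to $P$ it gives boundedness, and applied to $PS_\sigma-S_\sigma P$ it gives approximate commutation. Applied to $\varphi P$, for a functional $\varphi$, it gives surjectivity.

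\subsection{Optimality of the constant}

The factor $2$ comes from the two terms of a commutator. The next example, which the proof does not use, shows that no smaller factor works in Theorem~\ref{thm:main}.

\begin{example}\label{ex:sharp}
\normalfont Let $\inputalph=\{\texttt{wait},\texttt{test}\}$ and $\outputalph=\{0,1\}$. Let $\mathcal K_{x,y}$ be the interface that always outputs $0$, except at the first \texttt{test}. There it outputs $1$ with probability $x$ if this is the very first action, and with probability $y$ otherwise. Fix $0<\eta\le1/2$ and put $\I=\mathcal K_{\eta,\eta}$ and $Z=F_{\mathcal K_{0,0}}$. The nonzero rows of $\I$ are $F_\I$, $\eta Z$ and $(1-\eta)Z$. Thus $\I$ has rank $2$ and $\|aF_\I+bZ\|_\I=|a|+|b|/(1-\eta)$. Taking $p_1=q_1=\ew$, $p_2=(\texttt{test},0)$ and $q_2=(\texttt{test},1)$ gives
\[
    C=\begin{pmatrix}1&\eta\\1-\eta&0\end{pmatrix},\qquad
    C^{-1}=\frac1{\eta(1-\eta)}\begin{pmatrix}0&\eta\\1-\eta&-1\end{pmatrix},\qquad
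    \Gamma_\I=\frac{2}{\eta(1-\eta)}.
\]
For $0<\varepsilon<1/\Gamma_\I$ let $\J=\mathcal K_{\eta+\varepsilon,\eta-\varepsilon}$, so that $d_\infty(\I,\J)=\varepsilon$. For $\sigma=(\texttt{wait},0)$, the shift $S_\sigma$ is the identity on $V_\I$, while $S_\sigma F_\J-F_\J$ takes the values $0$ and $-2\varepsilon$ at $q_1$ and $q_2$. Therefore
\[
    (PS_\sigma-S_\sigma P)F_\J=P(S_\sigma F_\J-F_\J)=\frac{2\varepsilon}{\eta}(Z-F_\I).
\]
This vector has atomic norm $(2-\eta)\Gamma_\I\varepsilon$, whereas $\|F_\J\|_\J\le1$. Since $\eta$ can be arbitrarily small, the factor $2$ is optimal.
\end{example}

\section{Conclusion}\label{sec:conclusion}

\textbf{Summary.} Viewed inside $X$, all canonical transducers have the same shifts and readout, and all the maps $\Pi_{\J\to\I}$ come from one projection. Stability of the minimal linear transducer then follows from one Lipschitz inequality. The perturbation enters only through $\|F_\I-F_\J\|_\infty$, so entrywise closeness of the two series is enough.

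\textbf{Limitations.} We treat the linear theorem of \cite{cifuentes}, and not its separate results on standard and predictive transducers. Example~\ref{ex:sharp} concerns the map~\eqref{eq:projection} for a given minor, and does not exclude better reductions by other maps.

\textbf{Future work.} The minor serves only to establish the properties~\eqref{eq:properties} below. Any bounded projection from $X$ onto $V_\I$ that preserves the readout would do, with its norm in place of $\Gamma_\I$. It would be useful to determine the least such norm for a given interface.

\appendix

\section{Appendix}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
We have
\[
    N_\I(T)=\sup_{w\in\Sigma^*}\|TS_wF_\I\|.
\]
Here ``$\ge$'' holds because rows have atomic norm at most $1$, and ``$\le$'' is the triangle inequality applied to decompositions $r=\sum_i\alpha_iS_{w_i}F_\I$. Replacing $F_\I$ by $F_\J$ changes each term of the supremum by at most $\|T\|\,\|F_\I-F_\J\|_\infty$. Now use~\eqref{eq:series}.
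\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $P$ as a map from $(X,\|\cdot\|_\infty)$ to $(V_\I,\|\cdot\|_\I)$. By~\eqref{eq:projection}, we have $\|Pf\|_\I\le\|c\|_1\le\Gamma_\I\|f\|_\infty$ and $(Pf)(\ew)=(cC)_1=f(\ew)$. Also, $P$ fixes the $d$ rows $S_{p_i}F_\I$, which form a basis of $V_\I$ because $C$ is invertible. Thus
\begin{equation}\label{eq:properties}
    \|P\|\le\Gamma_\I,\qquad \lambda P=\lambda,\qquad P|_{V_\I}=\mathrm{id}.
\end{equation}
In particular the readout is preserved exactly, and the initial vectors satisfy
\[
    \|PF_\J-F_\I\|_\I=\|P(F_\J-F_\I)\|_\I\le\Gamma_\I\varepsilon.
\]
The three remaining requirements are instances of Lemma~\ref{lem:lipschitz}.

\smallskip
\emph{Boundedness.} Since $N_\I(P)=1$, we get $N_\J(P)\le1+\Gamma_\I\varepsilon$.

\smallskip
\emph{Transitions.} The map $T=PS_\sigma-S_\sigma P:X\to V_\I$ has norm at most $2\Gamma_\I$, because $S_\sigma$ is nonexpansive on both spaces. It vanishes on $V_\I$, which $S_\sigma$ preserves and $P$ fixes. So $N_\I(T)=0$, and we get $N_\J(T)\le2\Gamma_\I\varepsilon$. This is the middle condition in~\eqref{eq:reduction}.

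\smallskip
\emph{Surjectivity.} If $P(V_\J)\ne V_\I$, some functional $\varphi$ of norm $1$ on the finite-dimensional space $V_\I$ vanishes on $P(V_\J)$. Then $N_\I(\varphi P)=1$ and $N_\J(\varphi P)=0$. We get $1\le\Gamma_\I\varepsilon$, contrary to the hypothesis.
\end{proof}

\end{document}
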